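# Without Reinitialization, the Chan–Vese Equation with Fixed Constants Finds Global Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Chan–Vese level set equation without reinitialization, for regularized Heaviside functions with positive derivative. For fixed region constants and any bounded initial function of bounded variation, the energy of the contour decreases to its global minimum, with an $O(1/t)$ bound whose constant is sharp. If the curvature term is regularized by a fixed amount, the segmentation still converges to the exact global minimizer whenever that is unique. This last statement fails for the usual compactly supported regularizations of the delta function.

## 1 Introduction

The two-phase, piecewise constant Mumford–Shah model segments an image $f$ on a domain $D$ by minimizing

$$MS(\Sigma,c)=\mathrm{Per}(\Sigma;D)+\lambda\int_\Sigma (c_1-f)^2\,dx+\lambda\int_{D\setminus\Sigma}(c_2-f)^2\,dx. \tag{1}$$

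Its best known algorithm is due to Chan and Vese [14]. They represent the set as $\Sigma_t=\{x:\phi(x,t)>0\}$, choose a regularized Heaviside function $H$, and solve

$$\phi_t=H'(\phi)\left\{\operatorname{div}\left(\frac{\nabla\phi}{\sqrt{\eta^2+|\nabla\phi|^2}}\right)-g\right\},\qquad g=\lambda\big((c_1-f)^2-(c_2-f)^2\big), \tag{2}$$

with Neumann boundary conditions. The original equation has $\eta=0$. Implementations commonly take a small $\eta>0$ [16].

Even for fixed $c=(c_1,c_2)$, energy (1) has local minima that are not global. Chan, Esedoglu and Nikolova [13] showed how to avoid them. They deleted the factor $H'(\phi)$ from (2), noticed that solutions then run off to $\pm\infty$, and constrained them to $[0,1]$. The outcome is a convex problem whose solutions give global minimizers of (1) by thresholding. They also stressed that the choice of $H$ is important for the original algorithm.

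We ask whether either modification is needed. Does equation (2) itself find the global minimizer, and what does the choice of $H$ contribute? Throughout, the equation is run without reinitialization.

In Section 4 we take $\eta=0$ and fix $c$. Then $H$ only relabels the initial data, through the function $G(\xi)=\int_0^\xi d\zeta/H'(\zeta)$. If $\phi_0$ has bounded variation and takes values in a compact subset of $\{H'>0\}$, the energy of $\Sigma_t$ is non-increasing, and

$$MS(\Sigma_t,c)\le MS(A,c)+\frac1t\int_{\Sigma_0\triangle A}|G(\phi_0)|\,dx$$

for **every** set $A$ and every $t>0$. The bound is sharp on the disk that is used in [13] as an example of a local minimum. For the binary denoising equation of [13], with $H(0)=\frac12$, the energy converges exponentially.

In Section 5 we take $\eta>0$, and there the tail of $H$ matters. If $H'>0$ everywhere, then $\phi\to+\infty$ almost everywhere in the smallest global minimizer, and $\phi\to-\infty$ almost everywhere outside the largest. No limit $\eta\to0$ is needed. For the usual compactly supported $H'$, the conclusion fails for every $\eta>0$.

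In Section 6 the constants are updated. For $\eta=0$ and updates at discrete times, the nontrivial segmentations to which the algorithm can converge are exactly those that are globally optimal for their own constants. We do not prove that the constants always converge, and we do not claim a joint global minimum over $(\Sigma,c)$. All results concern the differential equation rather than a particular discretization.

## 2 Previous Work

Chan and Vese [14] reported from experiments that their arctangent regularization tends to produce global minimizers, and attributed this to its action on all level curves. The explanation in [13] compares stationary equations and does not follow the trajectories. Later work generally describes (2) as liable to get stuck and replaces it by another method. Examples are convex relaxation [8, 9] and thresholding a solution of the Rudin–Osher–Fatemi (ROF) problem [6, 10, 12]. In particular, Cai, Chan, Schönlieb, Steidl and Zeng [10] obtain partial minimizers of (1) by thresholding. We know of no earlier global convergence theorem for (2).

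Several of our tools are borrowed. The change of variables $G$ is an instance of the correspondence between reparametrized gradient descent and mirror descent [3], and $1/t$ estimates for convex objectives along such flows are standard [2]. Linear growth of non-expansive evolutions without fixed points goes back to Pazy [19]. These results do not control the perimeter of an individual level set. For that we use the quantity $\int_{\Sigma_t\triangle A}|G(\phi)|$. With a signed distance in place of $G(\phi)$, it is the movement penalty of Almgren, Taylor and Wang [1]; see also [11].

Lemma 1 and Proposition 1 below follow the theory of completely accretive operators [4, 5]. For $\eta>0$, without the factor $H'$ and with Dirichlet data, unbounded solutions of equations like (2) were studied by Marcellini and Miller [18] and by Kawohl and Kutev [17], who related their growth to isoperimetric problems. Theorem 3 allows an arbitrary positive factor $H'$, for which the equation is no longer invariant under adding constants to $\phi$.

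## 3 The Level Set Equation

Let $D\subset\mathbf R^N$ be a bounded Lipschitz domain, let $f:D\to[0,1]$ be measurable, and let $\lambda>0$ and $c\in[0,1]^2$. Then $|g|\le\lambda$. Theorems 1 and 3 use only that $g$ is bounded. Integrals are over $D$ unless indicated, perimeters are relative to $D$, and null sets are ignored.

**The regularization.** Let $H\in C^1(\mathbf R)$ be non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. We assume that $I=\{H'>0\}$ is an interval containing $0$, and that

$$G(\xi)=\int_0^\xi\frac{d\zeta}{H'(\zeta)}$$

maps $I$ onto $\mathbf R$. This is automatic if $I=\mathbf R$, because the Cauchy–Schwarz inequality gives $|G(\xi)|\ge\xi^2$. It also holds if $H'$ is Lipschitz and $I=(-\varepsilon,\varepsilon)$. Both choices of [14] are therefore covered. For $H(\xi)=\frac12+\frac1\pi\arctan(\xi/\varepsilon)$,

$$G(\xi)=\pi\Big(\varepsilon\xi+\frac{\xi^3}{3\varepsilon}\Big). \tag{3}$$

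We call a function *admissible* if it belongs to $BV(D)$ and takes values in a compact subset of $I$. The initial function $\phi_0$ is always admissible. We write

$$\psi=G(\phi),\qquad \psi_0=G(\phi_0),\qquad M=\|\psi_0\|_\infty .$$

**The energies.** For $u\in L^2(D)$ put

$$J_\eta(u)=\int\Big(\sqrt{\eta^2+|\nabla u|^2}-\eta\Big),\qquad E_\eta(u)=J_\eta(u)+\int gu\,dx,$$

in the usual $BV$ sense, with value $+\infty$ outside $BV(D)$. We write $J=J_0$, $E=E_0$ and $E(\Sigma)=E(\mathbf 1_\Sigma)$. Then $E(\Sigma)$ differs from $MS(\Sigma,c)$ by a constant, and the convex problem of [13] is $\min_{0\le u\le1}E(u)$. The functional $J_\eta$ is convex and lower semicontinuous for $L^1$ convergence, and

$$J(u)-\eta|D|\le J_\eta(u)\le J(u),\qquad J_\eta(u+w)\le J_\eta(u)+J(w). \tag{4}$$

Subdifferentials are taken in $L^2(D)$. By (4),

$$p\in\partial J_\eta(u)\quad\Longrightarrow\quad \int pw\,dx\le J(w)\ \text{ for all } w\in L^2(D). \tag{5}$$

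**Lemma 1** *(a) If $K$ is Lipschitz and $0\le K'\le1$, then*

$$J_\eta\big(u+K(w-u)\big)+J_\eta\big(w-K(w-u)\big)\le J_\eta(u)+J_\eta(w). \tag{6}$$

*(b) If $p\in\partial J(u)$, then $p\in\partial J(K(u))$ for every non-decreasing Lipschitz $K$, and*

$$\int_{\{u>\mu\}}p\,dx=\mathrm{Per}(\{u>\mu\})\quad\text{for every }\mu\in\mathbf R. \tag{7}$$

**Proof:** For $u,w\in W^{1,1}$, the gradients on the left of (6) are $(1-\theta)\nabla u+\theta\nabla w$ and $\theta\nabla u+(1-\theta)\nabla w$, with $\theta=K'(w-u)\in[0,1]$. Convexity gives (6). The general case follows by lower semicontinuity, using smooth approximations along which $J_\eta$ converges [15].

Since $J$ is homogeneous of degree one, $p\in\partial J(u)$ means that $\int pw\le J(w)$ for all $w$, with equality at $w=u$. After scaling we may assume $K'\le1$. Applying (6) to the pair $(0,u)$ gives

$$J(K(u))+J(u-K(u))\le J(u)=\int pK(u)+\int p\,(u-K(u)).$$

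This forces $\int pK(u)=J(K(u))$. Now take $K(\xi)=\min\{n(\xi-\mu)_+,1\}$ and let $n\to\infty$. Lower semicontinuity gives one inequality in (7), and (5) gives the other. □

Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. The choice $K(\xi)=\xi_+$ in (6) gives

$$E(u\vee w)+E(u\wedge w)\le E(u)+E(w). \tag{8}$$

Also, if $p\in\partial J_\eta(u)$ and $q\in\partial J_\eta(w)$, then (6) implies $\int(q-p)K(w-u)\ge0$. Take $K(\xi)=\xi_+\wedge\sigma$, divide by $\sigma$, and let $\sigma\downarrow0$ to get

$$\int_{\{w>u\}}(q-p)\,dx\ge0. \tag{9}$$

**Solutions.** We call $\phi$ a solution of (2) if, for every $T>0$, the function $\psi=G(\phi)$ is bounded on $D\times(0,T)$, belongs to $H^1(0,T;L^2(D))$, and satisfies

$$p(t):=-\psi_t-g\in\partial J_\eta(\phi(t))\quad\text{for a.e. }t. \tag{10}$$

This is (2) divided by $H'(\phi)$, with the curvature and the boundary condition understood variationally. We use the representative for which $t\mapsto\phi(x,t)$ is continuous for a.e. $x$. In the next statement $g$ may depend on time.

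**Proposition 1** *Let $g(x,t)$ be measurable with $|g|\le\gamma$. Each admissible $\phi_0$ gives exactly one solution. If $\phi$ and $\tilde\phi$ are solutions with forcing terms $g\ge\tilde g$, and $\phi\le\tilde\phi$ at some time, then $\phi\le\tilde\phi$ at all later times. In particular,*

$$\inf\psi_0-\gamma t\le\psi(t)\le\sup\psi_0+\gamma t. \tag{11}$$

**Proof:** By (9) and (10), $\frac{d}{dt}\int(\psi-\tilde\psi)_+\le0$. This proves comparison and uniqueness. Comparison with spatially constant solutions gives (11).

For existence, fix $T$. Replace $G$ outside $G^{-1}([-M-\gamma T,M+\gamma T])$ by its $C^1$ affine extension. Then $G'$ is bounded above, and bounded below by some $a>0$. Let $\Gamma'=G$ and $h=T/n$, and let $g^j$ be the average of $g$ over the $j$-th time step. Starting from $\phi^0=\phi_0$, let $\phi^{j+1}$ minimize

$$J_\eta(u)+\int g^ju+\frac1h\int\big(\Gamma(u)-G(\phi^j)u\big).$$

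With $\psi^j=G(\phi^j)$ we have $-(\psi^{j+1}-\psi^j)/h-g^j\in\partial J_\eta(\phi^{j+1})$. Applying (9) with one of the two functions constant gives $\|\psi^{j+1}\|_\infty\le\|\psi^j\|_\infty+\gamma h$, so the modification of $G$ is never used. The subgradient inequality, tested with $\phi^j$, gives

$$J_\eta(\phi^{j+1})+\frac a{2h}\|\phi^{j+1}-\phi^j\|_2^2\le J_\eta(\phi^j)+\frac{h\gamma^2|D|}{2a}.$$

The piecewise linear interpolants of the $\psi^j$ are therefore bounded in $H^1(0,T;L^2)$ and, uniformly in time, in $BV\cap L^\infty$. A subsequence converges in $C([0,T];L^2)$, with weakly convergent time derivatives. The subgradient inequality, integrated in time, passes to the limit by lower semicontinuity and yields (10). □

**The global minimizers.** We recall their description through the ROF problem [11, 12]. For time independent $g$, let

$$v=\operatorname*{argmin}_w\ \Big\{J(w)+\frac12\int(w+g)^2\Big\},\qquad\text{so that}\qquad -g-v\in\partial J(v). \tag{12}$$

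By (9), $\|v\|_\infty\le\|g\|_\infty$. By (5), $E(u)\ge-\int vu$ for all $u$. By (7), applied to $v$ and $-v$, equality holds for the sets $\{v>0\}$ and $\{v\ge0\}$. The minimum of $E$ over sets is thus $E_*=-\int v_+$, and

$$E(u)-E_*\ge\int v_+(1-u)+\int v_-u\qquad\text{whenever }0\le u\le1. \tag{13}$$

Hence $\{v>0\}$ is the smallest global minimizer and $\{v\ge0\}$ is the largest. For fixed $c_1-c_2\ne0$, changing $c_1+c_2$ adds a constant to $v$. The minimizer is therefore unique for almost every $c$.

## 4 Segmentation and Denoising with Exact Curvature

In this section $\eta=0$. Since $G$ and its inverse are increasing and locally Lipschitz, Lemma 1(b) gives $\partial J(\phi)=\partial J(\psi)$. Equation (2) becomes

$$\psi_t+\partial J(\psi)+g\ni0, \tag{14}$$

in which $H$ does not appear. Deleting the factor $H'$ thus preserves the whole evolution of the contour, once $\phi_0$ is replaced by $G(\phi_0)$.

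For fixed $c$, the functions $tv\pm M$ solve (14), by (12). Comparison gives

$$\|\psi(t)-tv\|_\infty\le M. \tag{15}$$

This locates the contour but gives no bound on its length. The next proposition controls the length as well. To include binary denoising, we state it for

$$\psi_t+\partial J(\psi)+b(\psi)+g\ni0, \tag{16}$$

where $g$ is independent of time and $b$ is bounded, continuous and non-decreasing, with $b(0)=0$.

Equation (16) is the $L^2$ gradient flow of a convex functional. We use two facts from [7, Theorems 3.2 and 3.6, and Lemma 3.3].

- For $\psi_0\in BV\cap L^2$ there is a unique solution. It lies in $H^1(0,T;L^2)$, and $\partial J(\psi(t))\neq\emptyset$ for **every** $t>0$.
- If $u\in H^1(0,T;L^2)$, $p\in L^2(0,T;L^2)$ and $p(t)\in\partial J(u(t))$ a.e., then $J(u(t))$ is absolutely continuous, with derivative $\int pu_t$.

For $\Sigma_t=\{\psi(t)>0\}$ and a set $A$, define

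$$Q_A(t)=\int_{\Sigma_t\triangle A}|\psi(t)|\,dx=\int\big(\psi_+-\mathbf 1_A\psi\big)\,dx .$$

**Proposition 2** *Let $\psi$ solve (16). Then $E(\Sigma_t)$ is finite for $t>0$ and non-increasing on $[0,\infty)$. For every set $A$ of finite perimeter and a.e. $t$,*

$$Q_A'(t)\le E(A)-E(\Sigma_t)-\int_{\Sigma_t\triangle A}|b(\psi)|\,dx. \tag{17}$$

**Proof:** Let $p=-\psi_t-b(\psi)-g\in\partial J(\psi)$. Then

$$Q_A'=\int(\mathbf 1_{\Sigma_t}-\mathbf 1_A)\psi_t=\int(\mathbf 1_A-\mathbf 1_{\Sigma_t})\big(p+g+b(\psi)\big).$$

We have $\int_Ap\le\mathrm{Per}(A)$ by (5), and $\int_{\Sigma_t}p=\mathrm{Per}(\Sigma_t)$ by (7). Also $b(\psi)\ge0$ on $\Sigma_t$ and $b(\psi)\le0$ elsewhere. This proves (17).

Next, let $K_\sigma$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\sigma,\infty)$. Put $\beta(\xi)=\int_0^\xi K_\sigma'b$, so that $0\le\beta\le b(\sigma)$. Since $p\in\partial J(K_\sigma(\psi))$, the chain rule gives

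$$\frac d{dt}\Big\{E(K_\sigma(\psi))+\int\beta(\psi)\Big\}=-\int K_\sigma'(\psi)\,\psi_t^2\le0 .$$

For $0<s<t$ it follows that

$$E\big(K_\sigma(\psi(t))\big)\le E\big(K_\sigma(\psi(s))\big)+b(\sigma)|D|. \tag{18}$$

Choose $q\in\partial J(\psi(s))$. By Lemma 1(b), as $\sigma\downarrow0$,

$$E\big(K_\sigma(\psi(s))\big)=\int(q+g)K_\sigma(\psi(s))\longrightarrow\int_{\Sigma_s}(q+g)=E(\Sigma_s)<\infty .$$

Lower semicontinuity on the left of (18) gives $E(\Sigma_t)\le E(\Sigma_s)$.

Integrating (17) and using this monotonicity, we find

$$t\,\big(E(\Sigma_t)-E(A)\big)\le Q_A(0). \tag{19}$$

If $\Sigma_0$ has finite perimeter, the choice $A=\Sigma_0$ extends the monotonicity to $s=0$. Otherwise $E(\Sigma_0)=\infty$ and there is nothing to prove. □

**Theorem 1** *Let $\phi$ solve (2) with $\eta=0$, fixed $c$, and admissible $\phi_0$. Then $MS(\Sigma_t,c)$ is non-increasing, and for every measurable $A\subset D$ and every $t>0$,*

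$$MS(\Sigma_t,c)\le MS(A,c)+\frac1t\int_{\Sigma_0\triangle A}|G(\phi_0)|\,dx. \tag{20}$$

*The sets $\Sigma_t$, $t\ge1$, are precompact in $L^1$, and all their limit points as $t\to\infty$ are global minimizers of $MS(\cdot,c)$. Moreover, whether or not the minimizer is unique, $H(\phi(t))$ converges in $L^1$ to a solution of the convex problem $\min_{0\le u\le1}E(u)$.*

**Proof:** Proposition 2 and (19), with $b=0$, give monotonicity and (20). Compactness in $BV$ and lower semicontinuity give the claim about limit points.

The same conclusions hold for $\psi-\mu$, which also solves (14). We can therefore choose $t_n\to\infty$ such that, for every rational $\mu$, the sets $\{\psi(t_n)>\mu\}$ converge to a global minimizer $A_\mu$. By (17), the function

$$Q^\mu(t)=\int_{\{\psi(t)>\mu\}\triangle A_\mu}|\psi(t)-\mu|\,dx$$

is non-increasing. Since $v\ge0$ on $A_\mu$ and $v\le0$ elsewhere, (15) bounds the integrand by $M+|\mu|$ on the set of integration. Hence $Q^\mu(t_n)\to0$, and so $Q^\mu(t)\to0$ as $t\to\infty$.

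For rationals $\mu<\mu'$, the measures of $A_{\mu'}\cap\{\psi(t)\le\mu\}$ and $\{\psi(t)\ge\mu'\}\setminus A_\mu$ therefore tend to zero. The sets $A_\mu$ are nested, so $\psi(t)$ converges in measure, with values in $[-\infty,\infty]$, to

$$\psi_\infty(x)=\sup\{\mu\in\mathbf Q:x\in A_\mu\}.$$

Thus $H(\phi(t))\to u_\infty:=H(G^{-1}(\psi_\infty))$ in $L^1$, where $u_\infty$ is $0$ or $1$ at points with $\psi_\infty=-\infty$ or $+\infty$. For $0<\theta<1$, the set $\{u_\infty>\theta\}$ is an increasing union of sets $A_\mu$, and hence a global minimizer. The coarea formula gives $E(u_\infty)=E_*$, which is the minimum by (13). □

**Example:** We return to the local minimum exhibited in [13]. Let $N=2$, $f=\mathbf 1_{B_R}$ and $c=(1,0)$, with $\frac1\lambda<R<\frac2\lambda$. Then $g=-\lambda$ in $B_R$ and $g=\lambda$ outside. Take $D=B_{R_0}$, with $R_0>R$ so large that

$$\alpha:=\frac{2R}{R_0^2-R^2}\le2\lambda-\frac2R .$$

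Define $z=-x/R$ in $B_R$ and $z=-\frac\alpha2\big(R_0^2|x|^{-2}-1\big)x$ outside. This field is Lipschitz, vanishes on $\partial D$, and satisfies $|z|\le1$. The function $p=-\operatorname{div}z$ equals $2/R$ in $B_R$ and $-\alpha$ outside, and $\int_{B_R}p=\mathrm{Per}(B_R)$. So $p\in\partial J(\mathbf 1_{B_R})$, and (12) is solved by

$$v=\lambda-\frac2R\ \text{ in }B_R,\qquad v=\alpha-\lambda\ \text{ outside}.$$

Since $v<0$, the empty set is the unique global minimizer.

Start at the local minimum, with $\psi_0=a>0$ in $B_R$ and $\psi_0=-a$ outside. The solution is $\psi=\psi_0+tv$. Hence $\Sigma_t=B_R$ for $t<t_*:=a/(\frac2R-\lambda)$, and $\Sigma_t=\emptyset$ from then on. The disk disappears all at once, without passing through the smaller disks of higher energy. Moreover,

$$MS(B_R,c)-MS(\emptyset,c)=\pi R^2\Big(\frac2R-\lambda\Big)=\frac1{t_*}\int_{B_R}|\psi_0|\,dx .$$

Letting $t\uparrow t_*$ shows that the constant $1$ in (20) cannot be lowered.

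**Remark:** The wait at a local minimum can be long. By (3), with $\varepsilon=1$, an initial height $\phi_0=100$ corresponds to $a\approx10^6$. Reinitialization can make the wait infinite: in the example, resetting $\psi$ to $\pm a$ at intervals shorter than $t_*$ preserves the disk forever. By contrast, an admissible reset that preserves $\Sigma_t$ and does not increase $|G(\phi)|$ cannot increase $Q_A$. Estimate (20) survives such resets.

**Binary denoising.** To smooth a shape $\Omega\subset D$ one minimizes

$$F(\Sigma)=\mathrm{Per}(\Sigma)+\lambda|\Sigma\triangle\Omega|.$$

The level set equation written for this problem in [13], posed here on $D$, is

$$\phi_t=H'(\phi)\left\{\operatorname{div}\left(\frac{\nabla\phi}{|\nabla\phi|}\right)+2\lambda\big(\mathbf 1_\Omega-H(\phi)\big)\right\}. \tag{21}$$

It is argued there that (21) gets stuck when it is run with reinitialization and a compactly supported $H'$. Without reinitialization, and from admissible data, it behaves differently.

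Suppose $H(0)=\frac12$. In the variable $\psi$, equation (21) is (16) with

$$g=\lambda(1-2\cdot\mathbf 1_\Omega),\qquad b=2\lambda\Big(H\circ G^{-1}-\frac12\Big).$$

It therefore has a unique solution. By (11), applied with the bounded forcing $g+b(\psi)$, this solution is bounded on finite time intervals.

**Theorem 2** *Let $H(0)=\frac12$, and let $\phi$ solve (21) with admissible $\phi_0$. Put $\kappa=2\lambda\min\{H'(\xi)^2:|G(\xi)|\le M\}>0$. Then $F(\Sigma_t)$ is non-increasing, and for every global minimizer $A$ of $F$ and every $t>0$,*

$$F(\Sigma_t)-F(A)\le\frac{\kappa}{e^{\kappa t}-1}\int_{\Sigma_0\triangle A}|G(\phi_0)|\,dx .$$

**Proof:** Here $E=F-\lambda|\Omega|$, so monotonicity follows from Proposition 2.

We claim that $|\psi|\le M$ on $\Sigma_t\triangle A$. Let $S=\{\psi(t)>M\}$, and let $p$ be as in the proof of Proposition 2. By (5), (7), (8) and the minimality of $A$,

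$$\int_{S\setminus A}(p+g)\ge E(S)-E(S\cap A)\ge E(S\cup A)-E(A)\ge0 .$$

Since $b(\psi)\ge0$ on $S$, we get $\frac d{dt}\int_{D\setminus A}(\psi-M)_+\le0$. Thus $\psi\le M$ outside $A$. The same argument for $-\psi$, $-g$ and $D\setminus A$ gives $\psi\ge-M$ on $A$. This proves the claim.

Now $b'(G(\xi))=2\lambda H'(\xi)^2$, so $|b(\psi)|\ge\kappa|\psi|$ on $\Sigma_t\triangle A$. By (17),

$$Q_A'+\kappa Q_A\le F(A)-F(\Sigma_t).$$

Multiply by $e^{\kappa t}$, integrate, and use the monotonicity of $F(\Sigma_t)$. □

## 5 Regularized Curvature

For $\eta>0$, equation (2) is not invariant under relabelling of levels, and the identity (7) fails. Nevertheless, the growth of $\phi$ removes the effect of $\eta$. By (4), the regularization changes the energy by at most $\eta|D|$, however large the range of $\phi$ is. Spread over a range of levels of length $L$, the error per level is $\eta|D|/L$.

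This observation alone gives only estimates averaged in time. To reach all large times we use a stationary barrier, in the following sense.

**Lemma 2** *Let $g$ be independent of time, let $\ell\in I$, and let $W\ge\ell$ be admissible. Suppose that $E_\eta(W)\le E_\eta(u)$ whenever $\ell\le u\le W$. If a solution satisfies $\phi_0\ge W$, and $\phi(t)\ge\ell$ on $[0,T]$, then $\phi(t)\ge W$ on $[0,T]$.*

**Proof:** Let $r=(W-\phi)_+\wedge\sigma$. Then $\ell\le W-r\le W$. By (10), (6) and the hypothesis,

$$-\int(\psi_t+g)r\le J_\eta(\phi+r)-J_\eta(\phi)\le J_\eta(W)-J_\eta(W-r)\le-\int gr .$$

So $\int\psi_tr\ge0$. Dividing by $\sigma$ and letting $\sigma\downarrow0$ gives $\frac d{dt}\int(G(W)-\psi)_+\le0$. □

**Theorem 3** *Suppose $H'>0$ on $\mathbf R$. Let $\phi$ solve (2) with any $\eta\ge0$, fixed $c$, and $\phi_0\in BV(D)$ with $|\phi_0|\le m$. Let $v$ be given by (12). For $k,T>0$, let*

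$$X=\big\{x:\ \operatorname{sign}(v(x))\,\phi(x,t)<k\ \text{ for some }t\ge T\big\}.$$

*Then for every $L>0$,*

$$\int_X|v|\,dx\le2|D|\left\{\frac{2\eta}L+\frac{G(m+k+L)-G(-m-k-L)}T\right\}. \tag{22}$$

*Consequently, $\phi(x,t)\to+\infty$ for a.e. $x$ in the smallest global minimizer of $MS(\cdot,c)$, and $\phi(x,t)\to-\infty$ for a.e. $x$ outside the largest. If the global minimizer is unique, $\Sigma_t$ converges to it in $L^1$.*

**Proof:** We estimate the part of the integral over $\{v>0\}$. Fix $T'>T$, and let

$$X'=\Big\{x:\min_{T\le t\le T'}\phi(x,t)<k\Big\}.$$

*Step 1: a barrier.* Choose $\ell<-m-L$ such that $\phi\ge\ell$ on $D\times[0,T']$. Let $W$ minimize $E_\eta$ subject to $\ell\le W\le-m$. It exists by the direct method, and it is admissible because $I=\mathbf R$. Lemma 2 gives $\phi(t)\ge W$ for $0\le t\le T'$.

Let $\tilde\phi$ be the solution of (2) that starts from $W$. If $0\le\tau\le T\le t\le T'$, then $\phi(t-\tau)\ge W$, and comparison gives $\phi(t)\ge\tilde\phi(\tau)$. Therefore

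$$\tilde\phi(\tau)<k\ \text{ a.e. on }X',\quad\text{for every }\tau\in[0,T]. \tag{23}$$

It will now suffice to estimate $\tilde\phi$ on average in time.

*Step 2: a nearly optimal set on which $W$ is not too low.* Let $A$ be a global minimizer, and put $U=\ell+(-m-\ell)\mathbf 1_A$. By (4) and the minimality of $W$, we have $E(W)\le E(U)+\eta|D|$. By the coarea and layer cake formulas, this reads

$$\int_\ell^{-m}\big(E(\{W>\mu\})-E_*\big)\,d\mu\le\eta|D| .$$

The integrand is non-negative. So for some $\mu\in(-m-L,-m)$, the set $P=\{W>\mu\}$ satisfies

$$E(P)\le E_*+\frac{\eta|D|}L,\qquad W\ge-m-L\ \text{ on }P. \tag{24}$$

Neither bound depends on $\ell$ or $T'$.

*Step 3: the averaged estimate.* Define

$$K(\xi)=\frac{(\xi-k)_+}{L}\wedge1,\qquad \Lambda(\xi)=\int_\xi^\infty\big(1-K(\zeta)\big)G'(\zeta)\,d\zeta,\qquad Y(\tau)=\int_P\Lambda(\tilde\phi(\tau))\,dx .$$

Then $Y\ge0$, and (24) gives $Y(0)\le|D|\big(G(k+L)-G(-m-L)\big)$. Put $u=K(\tilde\phi)$, and let $p\in\partial J_\eta(\tilde\phi)$ be the subgradient in (10). Since $\mathbf 1_P(1-u)=u\vee\mathbf 1_P-u$,

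$$Y'=\int(p+g)\,(u\vee\mathbf 1_P-u).$$

By (5), $\int p\,(u\vee\mathbf 1_P)\le J(u\vee\mathbf 1_P)$. For the other term, apply (6) to the pair $(0,\tilde\phi)$ and the function $LK$. Together with (4), this gives

$$L\int pu\ge J_\eta(\tilde\phi)-J_\eta(\tilde\phi-Lu)\ge J_\eta(Lu)\ge LJ(u)-\eta|D| .$$

Using next (8), then (24) and (13), and finally (23), we obtain for a.e. $\tau\in[0,T]$

$$\begin{aligned}Y'&\le E(u\vee\mathbf 1_P)-E(u)+\frac{\eta|D|}L\\&\le E(P)-E(u\wedge\mathbf 1_P)+\frac{\eta|D|}L\\&\le-\int v_+(1-u)+\frac{2\eta|D|}L\ \le\ -\int_{X'}v_++\frac{2\eta|D|}L .\end{aligned}$$

Integration over $[0,T]$ yields

$$\int_{X'}v_+\le|D|\left\{\frac{2\eta}L+\frac{G(k+L)-G(-m-L)}T\right\}.$$

Let $T'\to\infty$. The part over $\{v<0\}$ follows by replacing $\phi$, $g$, $v$, $H(\xi)$ with $-\phi$, $-g$, $-v$, $1-H(-\xi)$. Adding the two parts proves (22).

A point with $\liminf_{t\to\infty}\operatorname{sign}(v)\phi<k$ lies in $X$ for every $T$. Letting $T\to\infty$ and then $L\to\infty$ shows that such points form a null subset of $\{v\ne0\}$. Since $k$ is arbitrary, the remaining claims follow. □

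For the arctangent regularization (3), the choice $k=1$, $L=T^{1/4}$ makes the right side of (22) $O(T^{-1/4})$. For thinner tails the bound is worse. The next example shows that the dependence on the tail is real.

**Example:** Take the disk of Section 4, now with $\eta>0$, and start from a positive constant $\phi_0\equiv m\in I$. Let $\rho=2/\lambda>R$, and define on $B_R$

$$w(x)=m-\eta\Big(\rho-\sqrt{\rho^2-|x|^2}\Big).$$

The field $z=\nabla w/\sqrt{\eta^2+|\nabla w|^2}$ equals $-x/\rho$, so $\operatorname{div}z=-\lambda=g$ in $B_R$. On $\partial B_R$ we have $w\le m-d$, where $d=\eta\lambda R^2/4$.

Choose any $\ell\in I$ with $m-d\le\ell<m$. Let $W=w\vee\ell$ in $B_R$ and $W=\ell$ outside. Then $\{W>\ell\}$ is a disk $B_r\subset B_R$. If $u\in BV(D)$ and $\ell\le u\le W$, the difference $u-W$ vanishes outside $B_r$ and has zero trace on $\partial B_r$. By convexity,

$$J_\eta(u)-J_\eta(W)\ge\int_{B_r}z\cdot\nabla(u-W)=-\int g\,(u-W).$$

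So Lemma 2 applies. By (11), $\phi\ge\ell$ at least until time $(G(m)-G(\ell))/\lambda$. Until then $\Sigma_t$ contains the fixed disk $\{x\in B_R:w(x)>0\}$, although the global minimizer is empty. If $m-d\notin I$, we may let $\ell\downarrow\inf I$, and this disk remains forever.

For instance, let $\lambda R=\frac32$, so that $d=3\eta R/8$, and let $R$ grow with $m$, $\eta$ and $H$ fixed. When $\eta=0$, the set $\Sigma_t$ becomes empty at time $2R\,G(m)$, which is linear in $R$ for every $H$. When $\eta>0$, the time needed is

- at least of order $R^4$ for the arctangent;
- at least exponential in $R$ for $H(\xi)=1/(1+e^{-\xi})$, where $G(\xi)=2\xi+2\sinh\xi$;
- infinite for large $R$ if $H'$ has compact support.

**Corollary 1** *Fix $\eta>0$ and $N=2$, and let $H$ be as in Section 3. The following are equivalent:*

1. *$H'>0$ on all of $\mathbf R$.*
2. *For all $D$, $f$, $\lambda$ and fixed $c$ such that $MS(\cdot,c)$ has a unique global minimizer, and for all admissible $\phi_0$, the sets $\Sigma_t$ converge to that minimizer in $L^1$.*

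**Proof:** Theorem 3 shows that the first statement implies the second. If $\inf I>-\infty$, the example with large $R$ violates the second. If $\sup I<\infty$, exchange $c_1$ and $c_2$ and change the sign of $\phi$. □

## 6 Updating the Constants

In practice the constants change during the evolution. Our first statement does not depend on the rule that produces them. In particular, it applies to any solution in which they are updated continuously as averages weighted by $H(\phi)$ and $1-H(\phi)$.

**Corollary 2** *Let $H'>0$ on $\mathbf R$ and $\eta\ge0$. Suppose $\phi$ solves (2) with measurable constants $c(t)\in[0,1]^2$ that converge to $c$. Then $\phi\to+\infty$ a.e. in the smallest global minimizer of $MS(\cdot,c)$, and $\phi\to-\infty$ a.e. outside the largest.*

**Proof:** Let $g$ and $v$ correspond to the limit $c$. Given $\sigma>0$, the forcing term is at most $g+\sigma$ after some time $t_0$. From then on, $\phi$ lies above the solution with forcing $g+\sigma$ that starts from the constant $-\|\phi(t_0)\|_\infty$. For this forcing, (12) gives $v-\sigma$. By Theorem 3, $\phi\to+\infty$ a.e. on $\{v>\sigma\}$. Let $\sigma\downarrow0$, and argue symmetrically on $\{v<0\}$. □

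For $\eta=0$ we can say more. Choose times $0=t_0<t_1<\cdots$ tending to infinity. On $[t_j,t_{j+1})$, let $c(t)=c^j$ consist of the averages of $f$ over $\Sigma_{t_j}$ and its complement. For an empty phase, any value in $[0,1]$ may be used.

As in [10], we call $(\Sigma,c)$ a *partial minimizer* if $\Sigma$ is a global minimizer of $MS(\cdot,c)$ and $c$ minimizes $MS(\Sigma,\cdot)$. These are the fixed points of the scheme that alternates between averaging and solving and thresholding the convex problem of [13]. Write

$$\mathcal E(t)=MS(\Sigma_t,c(t)),\qquad V(c)=\min_AMS(A,c).$$

On $[0,1]^2$, the function $V$ is Lipschitz with constant $2\lambda|D|$, and so is $MS(A,\cdot)$ for each $A$ of finite perimeter.

**Theorem 4** *Let $\eta=0$, let $\phi_0$ be admissible, and update the constants as above.*

1. *The energy $\mathcal E$ is non-increasing. If $\bar c$ is the average of $c(t)$ over $[0,T]$, then*
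$$\mathcal E(T)\le V(\bar c)+\frac{\lambda|D|}T\int_0^T|c(t)-\bar c|^2\,dt+\frac1T\int|G(\phi_0)|\,dx. \tag{25}$$
2. *If $\Sigma_t\to\Sigma$ in $L^1$ with $0<|\Sigma|<|D|$, then $\Sigma$ and its averages form a partial minimizer. Conversely, every partial minimizer with $0<|\Sigma|<|D|$ is such a limit for some admissible $\phi_0$.*
3. *Suppose $t_{j+1}\ge qt_j$ for some $q>1$, and the measures of both phases stay bounded away from zero for large $t$. Then $\mathcal E(t)-V(c(t))\to0$, and every limit point of $(\Sigma_{t_j},c^j)$ is a partial minimizer.*

**Proof:** Between updates $\mathcal E$ is non-increasing by Theorem 1, and an update cannot increase it. Integrating (17) across the updates gives, for $0\le s<T$,

$$(T-s)\,\mathcal E(T)\le\int_s^TMS(A,c(t))\,dt+Q_A(s). \tag{26}$$

Take $s=0$, and let $A$ be optimal for $\bar c$. Since $MS(A,\cdot)$ is quadratic, its time average exceeds $MS(A,\bar c)$ by the time average of

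$$\lambda|A|(c_1-\bar c_1)^2+\lambda|D\setminus A|(c_2-\bar c_2)^2 .$$

This proves (25).

In the situation of part 2, $c(t)$ converges to the pair $c$ of averages for $\Sigma$. The last two terms of (25) tend to zero, and lower semicontinuity gives $MS(\Sigma,c)\le V(c)$.

Conversely, let $(\Sigma,c)$ be a partial minimizer, and let $v$ correspond to $c$. Then $\{v>0\}\subset\Sigma\subset\{v\ge0\}$ and $E(\Sigma)=-\int_\Sigma v$. So $-g-v$ belongs to $\partial J(\mathbf 1_\Sigma)$ as well as to $\partial J(v)$. Hence $\psi=tv+2\cdot\mathbf 1_\Sigma-1$ solves (14), with $\Sigma_t=\Sigma$ and $c(t)=c$ for all $t$.

For part 3, let $\mathcal E_\infty=\lim\mathcal E(t)$. The update at time $t_j$ lowers the energy by

$$\lambda|\Sigma_{t_j}|\,(c_1^j-c_1^{j-1})^2+\lambda|D\setminus\Sigma_{t_j}|\,(c_2^j-c_2^{j-1})^2 .$$

These amounts are summable, so $c^j-c^{j-1}\to0$. Fix $n$, and apply (26) with $s=t_j$, $T=t_{j+n}$, and $A$ optimal for $c^j$. By (11), $Q_A(t_j)\le|D|(M+\lambda t_j)$. Hence, for $j\ge1$,

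$$\mathcal E_\infty\le V(c^j)+2\lambda|D|\max_{j\le i<j+n}|c^i-c^j|+\frac{|D|(M+\lambda t_j)}{(q^n-1)\,t_j}.$$

Let $j\to\infty$ and then $n\to\infty$. Since also $V(c^j)\le\mathcal E(t_j)$, we obtain $V(c^j)\to\mathcal E_\infty$. The claim about limit points follows from lower semicontinuity and the continuity of the averages. □

**Remark:** The hypothesis on the phases in part 3 holds as soon as the energy falls below that of the trivial segmentation, $\mathcal E_{\rm triv}=\lambda\int(f-\bar f)^2$, where $\bar f$ is the mean of $f$. Indeed,

$$MS(\Sigma,c)\ge\mathcal E_{\rm triv}-\lambda\min\{|\Sigma|,|D\setminus\Sigma|\}.$$

We have not proved part 3 for equally spaced updates. By (25), its conclusions could fail there only if the constants did not converge.
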